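\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On sharp convergence conditions for the Jacobi-Newton and Gauss-Seidel-Newton methods for a piecewise linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives sharp conditions for the global convergence of the Jacobi-Newton and Gauss-Seidel-Newton methods of Armijo, Bello-Cruz and Haeser for the piecewise linear system $x^++Tx=b$. We first replace their strong diagonal dominance and strong Sassenfeld conditions by a single weaker one, which holds for every H-matrix with positive diagonal. It is necessary and sufficient for convergence under all choices of signs of the off-diagonal entries, and the rate we obtain is attained. Secondly, we settle the question of whether Gauss-Seidel-Newton converges for all symmetric and positive definite matrices. It does in dimensions one and two, but it can have an attracting cycle in dimension three. In arbitrary dimension it converges if all diagonal entries are at least $1$, and this constant cannot be lowered. More generally, the relaxed method with parameter $\omega\in(0,2)$ converges for all symmetric and positive definite matrices with diagonal entries at least $\tau>0$ if, and only if, $\omega\le 2\tau/(1+\tau)$. Lastly, we prove that the two original methods converge globally for the singular matrices that arise from the Boussinesq equation.
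\end{abstract}

\section{Introduction}

Given a matrix $T=(t_{ij})\in\R^{n\times n}$ and a vector $b\in\R^n$, we are interested in computing a solution of
\begin{equation}\label{eq:pwls}
x^++Tx=b,
\end{equation}
where $x_i^+=\max\{x_i,0\}$, that is, a zero of $F(x):=x^++Tx-b$. Such systems appear in the simulation of free-surface flows \cite{BC} and in quadratic programming over the nonnegative orthant, and they are equivalent to absolute value equations \cite{MM}; see \cite{ABH} for these relations.

Let $p(s):=1$ for $s>0$ and $p(s):=0$ for $s\le0$, and put $P(x):=\diag(p(x_1),\dots,p(x_n))$. The semi-smooth Newton method solves $(P(x^k)+T)x^{k+1}=b$ at every step. Armijo, Bello-Cruz and Haeser \cite{ABH} proposed to perform only one sweep of a classical iteration on this linear system. With $T=L+D+U$ split into its strictly lower, diagonal and strictly upper parts, this gives the \emph{Jacobi-Newton method}
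\begin{equation}\label{eq:JN}
(P(x^k)+D)x^{k+1}=b-(L+U)x^k,\qquad k\in\NN,
\end{equation}
and the \emph{Gauss-Seidel-Newton method}
\begin{equation}\label{eq:GSN}
(P(x^k)+D+L)x^{k+1}=b-Ux^k,\qquad k\in\NN.
\end{equation}
Theorem 3.2 of \cite{ABH} states that \eqref{eq:JN} converges globally if $T$ is \emph{strongly diagonal dominant}, meaning that $|t_{ii}|>1+\sum_{j\ne i}|t_{ij}|$ for all $i$. Theorem 3.3 of \cite{ABH} states that \eqref{eq:GSN} converges globally under the weaker \emph{strong Sassenfeld condition}: the diagonal entries are nonzero, and the numbers defined recursively by
\begin{equation}\label{eq:sass}
|t_{ii}|\beta_i=1+\sum_{j<i}|t_{ij}|\beta_j+\sum_{j>i}|t_{ij}|,\qquad i=1,\dots,n,
\end{equation}
are all smaller than $1$. In their conclusions, the authors ask for weaker conditions and suggest studying a relaxed (SOR) variant. They also report that, in extensive experiments, \eqref{eq:GSN} appears to converge for every symmetric and positive definite $T$. We are not aware of later work answering these questions.

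The closest results we know belong to the classical theory of nonlinear relaxation. When every scalar equation is solved exactly, convergence under diagonal dominance is well understood; see Mor\'e \cite{More72}, and \cite{EHS} for absolute value equations. Iterations \eqref{eq:JN} and \eqref{eq:GSN} take instead a single Newton step on each scalar equation. They use an outdated sign, they may overshoot, and their iteration maps are in general discontinuous. For one-step methods of this kind and smooth problems, global convergence is known for convex mappings under sign conditions of M-matrix type \cite{More71}, and for gradients of strictly convex functions when the relaxation parameter is restricted so as to force descent; see Schechter \cite{Sch62,Sch68} and Brewster and Kannan \cite{BK}. Recent work on absolute value equations, such as \cite{RR,CX}, concerns other methods, which solve the full linear system attached to a sign pattern or proceed by elimination.

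In this paper, we first show that \eqref{eq:JN} and \eqref{eq:GSN} converge globally whenever there are positive weights $u_i$ with
\[
\sum_{j\ne i}|t_{ij}|u_j<\dist(t_{ii},[-1,0])\,u_i,\qquad i=1,\dots,n
\]
(Theorem \ref{thm:H}). This contains both theorems of \cite{ABH}, and it shows that for a positive diagonal the term $1$ in their hypotheses can be deleted. No weaker condition on the moduli of the off-diagonal entries is sufficient (Theorem \ref{thm:Hnec}). The main idea is to estimate the oscillation of the tail of the sequence instead of its distance to the solution.

In the second part of the paper, $T$ is symmetric. We show that positive definiteness alone suffices for \eqref{eq:GSN} if $n\le2$, and that it does not for $n=3$ (Theorem \ref{thm:low} and Example \ref{ex:cycle}). We then find the exact lower bound on the diagonal that guarantees convergence of the relaxed method in all dimensions, namely $t_{ii}\ge\omega/(2-\omega)$ (Corollary \ref{cor:threshold}). When this inequality is strict, its sufficiency is an adaptation of Schechter's descent argument. The new points are the case of equality, in which a long step may produce no descent at all, and above all the construction of cycles for every smaller bound. We finish by proving convergence for the singular matrices of the Boussinesq experiment in \cite{ABH}, where it had been observed numerically.

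\subsection{Notations and preliminaries}

We use $\NN=\{0,1,2,\dots\}$, the Euclidean norm $\|\cdot\|$, the canonical vectors $e_1,\dots,e_n$, and the vector $\one$ of all ones. Absolute values and inequalities of vectors and matrices are understood entrywise. The spectral radius of a matrix is denoted by $\rho$, and the smallest eigenvalue of a symmetric matrix by $\lambda_{\min}$. A method \emph{converges globally} if it converges from every starting point. A sequence converges \emph{R-linearly} if its error at step $k$ is at most $c\theta^k$ for some $c>0$ and $\theta\in(0,1)$. For a bounded real sequence $s=(s_m)$ we put
\[
\osc_k(s):=\sup_{m\ge k}s_m-\inf_{m\ge k}s_m,
\]
and for a sequence of vectors we apply this definition to each component.

A \emph{nonsingular M-matrix} is a matrix $A$ with nonpositive off-diagonal entries such that $Au>0$ for some $u>0$. The matrix $T$ is an \emph{H-matrix} if $|D|-|L|-|U|$ is a nonsingular M-matrix. Our proofs rely on two known results.

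\begin{theorem}[M-matrices \cite{BP}, Chapter 6]\label{thm:M}
Let $A$ be a nonsingular M-matrix. Then $A^{-1}$ exists and $A^{-1}\ge0$. If $A=A_1-A_2$ with $A_1^{-1}\ge0$ and $A_2\ge0$, then $\rho(A_1^{-1}A_2)<1$. Moreover, a symmetric matrix with nonpositive off-diagonal entries is a nonsingular M-matrix if, and only if, it is positive definite.
\end{theorem}

The second result is the local upper Lipschitz property of polyhedral multifunctions, applied to $F^{-1}$ at the origin.

\begin{theorem}[Error bound \cite{Rob}]\label{thm:EB}
Suppose that the solution set $\mathcal S$ of \eqref{eq:pwls} is nonempty. Then there are $\gamma,\varepsilon>0$ such that $\dist(x,\mathcal S)\le\gamma\|F(x)\|$ whenever $\|F(x)\|\le\varepsilon$.
\end{theorem}

\section{Jacobi-Newton and Gauss-Seidel-Newton methods for general matrices}

We treat the two methods together by writing them as
\begin{equation}\label{eq:both}
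(P(x^k)+D+B)x^{k+1}=b-Cx^k,
\end{equation}
where $(B,C)=(0,L+U)$ for \eqref{eq:JN} and $(B,C)=(L,U)$ for \eqref{eq:GSN}. In both cases $B$ is strictly lower triangular and $|B|+|C|=|L|+|U|$. Since $P(x)x=x^+$, equation \eqref{eq:both} is the same as
\[
(P(x^k)+D+B)(x^{k+1}-x^k)=-F(x^k).
\]
Hence, if the sequence converges, its limit solves \eqref{eq:pwls}, as was already shown in \cite{ABH}. Our hypothesis on $T$ is the following.

\begin{definition}[Comparison condition]\label{def:comp}
Let $\Delta:=\diag(d_1,\dots,d_n)$, where
\[
d_i:=\dist(t_{ii},[-1,0])=
\begin{cases}
t_{ii},& t_{ii}>0,\\
0,& -1\le t_{ii}\le0,\\
|t_{ii}|-1,& t_{ii}<-1.
\end{cases}
\]
We say that $T$ satisfies the comparison condition if $\Delta-|L|-|U|$ is a nonsingular M-matrix.
\end{definition}

This condition forces $t_{ii}\notin[-1,0]$. Then $t_{ii}$ and $t_{ii}+1$ have the same sign, and $d_i$ is the smaller of their moduli. The interval $[-1,0]$ must be excluded even for diagonal matrices: at its endpoints \eqref{eq:both} may be undefined, and in its interior \eqref{eq:pwls} may have no solution \cite[Proposition 2.2]{ABH}.

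\begin{proposition}[Relation with the earlier conditions]\label{prop:rel}
The comparison condition holds in each of the following cases:
\begin{itemize}
\item[i)] $T$ satisfies the strong Sassenfeld condition, in particular if $T$ is strongly diagonal dominant;
\item[ii)] $T$ is an H-matrix with positive diagonal.
\end{itemize}
\end{proposition}

\begin{proof}
In case i) we have $0<\beta_j<1$ for all $j$, so \eqref{eq:sass} gives
\begin{equation}\label{eq:sassM}
d_i\beta_i\ge(|t_{ii}|-1)\beta_i>\sum_{j\ne i}|t_{ij}|\beta_j,\qquad i=1,\dots,n.
\end{equation}
In case ii) we have $\Delta=|D|$.
\end{proof}

Case ii) includes the matrices with positive diagonal that are strictly diagonally dominant or satisfy the classical Sassenfeld criterion. To see the size of the gain, let $c>0$ and let $T$ be tridiagonal, with diagonal entries $2c$ and neighboring entries $\pm c$ of arbitrary signs. The smallest eigenvalue of $|D|-|L|-|U|$ is $2c(1-\cos\frac{\pi}{n+1})$, so the comparison condition always holds. By \eqref{eq:sassM}, the strong Sassenfeld condition requires this eigenvalue to exceed $1$, and hence it requires $c>(n+1)^2/\pi^2$.

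The next result is the key to this section. It says that the use of an outdated sign almost never increases the oscillation.

\begin{proposition}[Scalar oscillation estimate]\label{prop:osc}
Let $t\notin[-1,0]$ and $d>0$. Let $(s_m)_{m\in\NN}$ be a bounded real sequence with $|t+p(s_m)|\ge d$ for all $m$, and put $r_m:=(t+p(s_{m-1}))s_m$ for $m\ge1$. Then
\[
d\,\osc_k(s)\le\osc_k(r)
\]
for all $k\ge1$, with at most one exception.
\end{proposition}

\begin{proof}
With $\sigma:=\sgn(t)$, we have $\sigma r_m=c_ms_m$, where $c_m:=|t+p(s_{m-1})|\ge d$. For a given $k\ge1$ there are three possibilities.
\begin{itemize}
\item[1)] The numbers $p(s_m)$, $m\ge k-1$, are all equal. Then $c_m=c_k$ for all $m\ge k$, and $\osc_k(r)=c_k\osc_k(s)\ge d\osc_k(s)$.
\item[2)] The numbers $p(s_m)$, $m\ge k$, take both values. Then $\sup_{m\ge k}s_m$ is the supremum over the indices with $s_m>0$, for which $\sigma r_m\ge ds_m$. Likewise, $\inf_{m\ge k}s_m$ is the infimum over the indices with $s_m\le0$, for which $\sigma r_m\le ds_m$. Therefore
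\[
\sup_{m\ge k}\sigma r_m\ge d\sup_{m\ge k}s_m\qquad\text{and}\qquad\inf_{m\ge k}\sigma r_m\le d\inf_{m\ge k}s_m,
\]
and the estimate follows by subtraction.
\item[3)] The numbers $p(s_m)$, $m\ge k$, are all equal and differ from $p(s_{k-1})$. Then $k$ is the last index at which $p(s_m)$ changes. This happens for at most one $k$.\qedhere
\end{itemize}
\end{proof}

We now apply this estimate to every component. In view of Section \ref{sec:bous}, we ask for lower bounds on the diagonal only along the sequence.

\begin{proposition}[Convergence of a sequence of iterates]\label{prop:seq}
Assume that $t_{ii}\notin[-1,0]$ for all $i$, and let $(x^k)_{k\in\NN}$ satisfy \eqref{eq:both}. Let $\hat\Delta=\diag(\hat d_1,\dots,\hat d_n)$ be such that $|t_{ii}+p(x_i^k)|\ge\hat d_i>0$ for all $i$ and $k$, and such that $\hat\Delta-|L|-|U|$ is a nonsingular M-matrix. Put $G:=(\hat\Delta-|B|)^{-1}|C|$. Then $\rho(G)<1$, the sequence converges to a solution $\bar x$ of \eqref{eq:pwls}, and
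\begin{equation}\label{eq:rate}
|x^k-\bar x|\le G^{k-n}(\Id-G)^{-1}\sum_{j=0}^n|x^{j+1}-x^j|,\qquad k\ge n.
\end{equation}
\end{proposition}

\begin{proof}
Forward substitution shows that $(\hat\Delta-|B|)^{-1}\ge0$. Thus $G\ge0$, and $\rho(G)<1$ by Theorem \ref{thm:M}. For $k\ge1$, let
\begin{equation}\label{eq:r}
r^k:=(P(x^{k-1})+D)x^k=b-Bx^k-Cx^{k-1}.
\end{equation}
Taking absolute values, we get $\hat\Delta|x^k|\le|b|+|B||x^k|+|C||x^{k-1}|$, and so
\[
|x^k|\le G|x^{k-1}|+(\hat\Delta-|B|)^{-1}|b|.
\]
Hence the sequence is bounded, and the vectors $o^k:=\osc_k(x)$ are finite.

Apply Proposition \ref{prop:osc} to each of the $n$ components, and use the second expression in \eqref{eq:r}. For all $k\ge1$, with at most $n$ exceptions, we obtain
\[
\hat\Delta o^k\le\osc_k(r)\le|B|o^k+|C|o^{k-1},\qquad\text{and therefore}\qquad o^k\le Go^{k-1}.
\]
In addition, $o^k\le o^{k-1}$ holds for every $k\ge1$. Given $k\ge n$, we use the first inequality at $k-n$ nonexceptional indices in $\{1,\dots,k\}$ and the second one at the remaining indices. This gives
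\begin{equation}\label{eq:odecay}
o^k\le G^{k-n}o^0,\qquad k\ge n.
\end{equation}
So $(x^k)$ is a Cauchy sequence. Its limit $\bar x$ solves \eqref{eq:pwls} and satisfies $|x^k-\bar x|\le o^k$.

Finally, the triangle inequality gives $o^j\le|x^{j+1}-x^j|+o^{j+1}$. Summing over $j=0,\dots,n$ and using \eqref{eq:odecay}, we get
\[
o^0\le\sum_{j=0}^n|x^{j+1}-x^j|+Go^0.
\]
Since $(\Id-G)^{-1}\ge0$, this inequality and \eqref{eq:odecay} imply \eqref{eq:rate}.
\end{proof}

\begin{theorem}[Global convergence under the comparison condition]\label{thm:H}
Let $T$ satisfy the comparison condition and let $b\in\R^n$. Then \eqref{eq:pwls} has a unique solution $\bar x$, and both \eqref{eq:JN} and \eqref{eq:GSN} converge globally to $\bar x$. Estimate \eqref{eq:rate} holds with
\[
G=\Delta^{-1}(|L|+|U|)\quad\text{for \eqref{eq:JN}},\qquad G=(\Delta-|L|)^{-1}|U|\quad\text{for \eqref{eq:GSN}}.
\]
In particular, $\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le\rho(G)<1$.
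\end{theorem}

\begin{proof}
Everything except uniqueness is Proposition \ref{prop:seq} with $\hat\Delta=\Delta$. The two slopes of the function $s\mapsto t_{ii}s+s^+$ have the same sign and modulus at least $d_i$. Thus any two solutions $x$ and $y$ satisfy
\[
\Delta|x-y|\le|Dx+x^+-Dy-y^+|\le(|L|+|U|)|x-y|.
\]
Since $(\Delta-|L|-|U|)^{-1}\ge0$, we conclude that $x=y$.
\end{proof}

The conditions of \cite{ABH}, like ours, do not depend on the signs of the off-diagonal entries. Let $\Omega(T)$ be the set of matrices obtained from $T$ by changing these signs arbitrarily. For linear systems, H-matrices have a classical characterization through convergence for all matrices with the same moduli \cite{Varga}. The corresponding statement for \eqref{eq:pwls} shows that Theorem \ref{thm:H} is optimal.

\begin{theorem}[The comparison condition is necessary]\label{thm:Hnec}
Assume that $t_{ii}\notin[-1,0]$ for all $i$, and fix one of the methods \eqref{eq:JN} and \eqref{eq:GSN}. The method converges globally for every matrix in $\Omega(T)$ and every $b$ if, and only if, $T$ satisfies the comparison condition. In that case, the rate $\rho(G)$ of Theorem \ref{thm:H} is attained for some matrix in $\Omega(T)$, some $b$ and some $x^0$.
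\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:H}. For the converse, let $\Sigma:=\diag(\sgn(t_{11}),\dots,\sgn(t_{nn}))$, and apply the method to
\[
\tilde T:=D-(|L|+|U|)\Sigma\in\Omega(T),\qquad b:=-\one.
\]
Put $y^k:=-\Sigma x^k$ and suppose that $y^k>0$. Then $x_i^k<0$ when $t_{ii}>0$, and $x_i^k>0$ when $t_{ii}<-1$. Hence $P(x^k)+D=\Delta\Sigma$, and the iteration becomes
\begin{equation}\label{eq:lin}
(\Delta-|B|)y^{k+1}=\one+|C|y^k.
\end{equation}
This implies $y^{k+1}\ge\Delta^{-1}\one>0$. So, if $y^0>0$, then \eqref{eq:lin} holds for all $k$. If this sequence converges, its limit satisfies $\bar y>0$ and $(\Delta-|L|-|U|)\bar y=\one$, which is the comparison condition.

For the last assertion, the Perron-Frobenius theorem gives a nonzero $v\ge0$ with $Gv=\rho(G)v$. Starting from $y^0=\bar y+v>0$, we obtain $y^k-\bar y=\rho(G)^kv$ from \eqref{eq:lin}.
\end{proof}

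\begin{remark}[Negative diagonal entries]
The proofs of Theorems 3.2 and 3.3 in the arXiv version of \cite{ABH} use the inequality $|t_{ii}+p(x_i^k)|\ge|t_{ii}|$, which fails when $t_{ii}<-1$ and $x_i^k>0$. Proposition \ref{prop:rel} and Theorem \ref{thm:H} show that both statements are nevertheless true for diagonal entries of either sign.
\end{remark}

\section{Gauss-Seidel-Newton and SOR-Newton methods for symmetric matrices}

Throughout this section, $T$ is symmetric and positive semidefinite. Then $F$ is the gradient of the convex function
\[
f(x):=\tfrac12\|x^+\|^2+\tfrac12x^TTx-b^Tx,
\]
and the solutions of \eqref{eq:pwls} are the minimizers of $f$. If $T$ is positive definite, there is exactly one solution. We begin by determining the smallest dimension in which this assumption fails to guarantee convergence.

\begin{theorem}[Global convergence for low dimensions]\label{thm:low}
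If $n\le2$ and $T$ is symmetric and positive definite, then \eqref{eq:JN} and \eqref{eq:GSN} converge globally for every $b$.
\end{theorem}

\begin{proof}
Here $\Delta=D$, and $\Delta-|L|-|U|$ has the same principal minors as $T$. It is therefore positive definite, and Theorems \ref{thm:M} and \ref{thm:H} apply.
\end{proof}

\begin{example}[An attracting cycle in dimension three]\label{ex:cycle}
Let
\[
T=\frac1{125}\begin{pmatrix}8&7&-7\\7&8&-7\\-7&-7&8\end{pmatrix},\qquad
b=\frac1{125}\begin{pmatrix}74865\\58219\\-16604\end{pmatrix}.
\]
The matrix is positive definite, because $125\,T=\Id+7vv^T$ with $v=(1,1,-1)^T$. The Gauss-Seidel-Newton method \eqref{eq:GSN} has the cycle $x\mapsto y\mapsto z\mapsto x$, where
\[
x=\begin{pmatrix}-13\\466\\-101\end{pmatrix},\qquad
y=\begin{pmatrix}8862\\-34\\5649\end{pmatrix},\qquad
z=\begin{pmatrix}862\\11466\\524\end{pmatrix}.
\]
Indeed, after multiplication by $125$, the nine scalar equations of the cycle are
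\begin{align*}
8y_1+7x_2-7x_3&=133z_1+7y_2-7y_3=133x_1+7z_2-7z_3=74865,\\
7y_1+133y_2-7x_3&=7z_1+8z_2-7y_3=7x_1+133x_2-7z_3=58219,\\
-7y_1-7y_2+8y_3&=-7z_1-7z_2+133z_3=-7x_1-7x_2+133x_3=-16604,
\end{align*}
and they are verified by substitution.

No entry of $x$, $y$ or $z$ vanishes. Hence, for $x^0$ near $x$, the first three iterations use the same sign patterns as the cycle. In each of the nine scalar updates, the new deviation from the cycle is bounded by the sum of the moduli of the deviations of the other two components, times $7/(8+125p)$. The successive values of $p$ are $0,1,0,1,0,1,1,1,1$. The factor is less than $1$ for $p=0$ and less than $0.1$ for $p=1$. Thus, in units of $\|x^0-x\|_\infty$, the nine deviations are at most
\[
2,\quad0.3,\quad2.3,\quad0.3,\quad2.6,\quad0.3,\quad0.3,\quad0.1,\quad0.1.
\]
So $\|x^3-x\|_\infty\le0.3\|x^0-x\|_\infty$, and the cycle attracts an open set of starting points. The affine contraction $x^0\mapsto x^3$ given by these sign patterns depends continuously on $(T,b)$. The attracting cycle therefore persists under all small perturbations of the data.
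\end{example}

An additional hypothesis is thus needed. We determine it for the whole family of relaxed methods. For $\omega\in(0,2)$, one SOR sweep on the Newton system gives the \emph{SOR-Newton method}
\begin{equation}\label{eq:SOR}
(P(x^k)+D+\omega L)(x^{k+1}-x^k)=-\omega F(x^k),\qquad k\in\NN,
\end{equation}
which is \eqref{eq:GSN} when $\omega=1$. In terms of the intermediate points $x^{k,i}:=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_n^k)^T$, $i=0,\dots,n$, it reads
\begin{equation}\label{eq:SORi}
(t_{ii}+p(x_i^k))(x_i^{k+1}-x_i^k)=-\omega F_i(x^{k,i-1}),\qquad i=1,\dots,n.
\end{equation}
We say that component $i$ \emph{rises} at iteration $k$ if $x_i^k\le0<x_i^{k+1}$.

\begin{proposition}[Component-wise descent]\label{prop:descent}
Assume that $t_{ii}\ge\omega/(2-\omega)$ for all $i$, and let $\delta_i^k:=f(x^{k,i-1})-f(x^{k,i})$. Then
\[
2\delta_i^k\ge
\begin{cases}
(x_i^k)^2,&\text{if component $i$ rises at iteration $k$},\\
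(x_i^{k+1}-x_i^k)^2,&\text{otherwise}.
\end{cases}
\]
\end{proposition}

\begin{proof}
Write $t=t_{ii}$, $s=x_i^k$, $s'=x_i^{k+1}$, $h=s'-s$ and $c=\frac1\omega-\frac12>0$. The hypothesis says that $ct\ge\frac12$. Expanding $f$ and using \eqref{eq:SORi}, we get
\[
\delta_i^k=\frac{t+p(s)}\omega h^2-\frac t2h^2-R,\qquad R:=\tfrac12\big((s')^+\big)^2-\tfrac12(s^+)^2-s^+h.
\]
Note that $R\le\frac12h^2$, since $s\mapsto s^+$ is nonexpansive. If $s>0$, then $\delta_i^k\ge c(1+t)h^2\ge\frac12h^2$. If $s\le0$ and $s'\le0$, then $R=0$ and $\delta_i^k=cth^2\ge\frac12h^2$. If $s\le0<s'$, then $h=s'+|s|$ and
\[
\delta_i^k=cth^2-\tfrac12(s')^2\ge\tfrac12\big(h^2-(s')^2\big)\ge\tfrac12s^2.\qedhere
\]
\end{proof}

When $t_{ii}=\omega/(2-\omega)$, a rise from $x_i^k=0$ leaves $f$ unchanged, however long the step is. We get around this by using that a component must come back down before it can rise again. The final passage from an error bound to a linear rate follows the pattern of Luo and Tseng \cite{LT}.

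\begin{theorem}[Global convergence of the SOR-Newton method]\label{thm:SOR}
Let $\omega\in(0,2)$, and let $T$ be symmetric and positive semidefinite with $t_{ii}\ge\omega/(2-\omega)$ for all $i$. If \eqref{eq:pwls} has a solution, then every sequence generated by \eqref{eq:SOR} converges R-linearly to a solution. In particular, \eqref{eq:GSN} converges globally for every symmetric and positive definite $T$ whose diagonal entries are at least $1$.
\end{theorem}

\begin{proof}
Let $E_k:=f(x^k)-\min f\ge0$. By Proposition \ref{prop:descent}, this sequence is nonincreasing. Fix $k$ and let $W:=\{k,\dots,k+n\}$. For each component that rises at some iteration in $W$, mark the last such iteration. At most $n$ iterations are marked, so some $l\in W$ is not. We claim that
\begin{equation}\label{eq:claim}
|x_i^{l+1}-x_i^l|\le\sum_{m\in W}\sqrt{2\delta_i^m},\qquad i=1,\dots,n.
\end{equation}
If component $i$ does not rise at iteration $l$, this follows from Proposition \ref{prop:descent}. If it does, then it rises again at a later iteration in $W$, because $l$ is not marked. Let $l'$ be the first such iteration. We have $x_i^{l'}\le0$, and the component does not rise at any $m$ with $l<m<l'$. Hence
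\[
0<x_i^{l+1}-x_i^l\le|x_i^l|+(x_i^{l+1}-x_i^{l'})\le\sqrt{2\delta_i^l}+\sum_{l<m<l'}\sqrt{2\delta_i^m},
\]
which proves \eqref{eq:claim}. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:window}
\|x^{l+1}-x^l\|^2\le2(n+1)\sum_{m\in W}\sum_{i=1}^n\delta_i^m=2(n+1)(E_k-E_{k+n+1}).
\end{equation}

Only finitely many matrices occur on the left of \eqref{eq:SOR}, and all of them are invertible. So there is $c_1>0$ such that
\begin{equation}\label{eq:equiv}
c_1^{-1}\|x^{m+1}-x^m\|\le\|F(x^m)\|\le c_1\|x^{m+1}-x^m\|,\qquad m\in\NN.
\end{equation}
The right-hand side of \eqref{eq:window} tends to zero as $k\to\infty$. Thus Theorem \ref{thm:EB} applies at $x^l$ for all large $k$, and the convexity of $f$ gives
\[
E_{k+n+1}\le E_l\le\|F(x^l)\|\dist(x^l,\mathcal S)\le\gamma\|F(x^l)\|^2\le c_2(E_k-E_{k+n+1}),
\]
where $c_2:=2(n+1)\gamma c_1^2$. Therefore $E_{k+n+1}\le\frac{c_2}{1+c_2}E_k$ for all large $k$, and $E_k\to0$ R-linearly.

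The gradient $F$ is Lipschitz continuous with constant $1+\|T\|$, which implies $\|F(x^k)\|^2\le2(1+\|T\|)E_k$. By \eqref{eq:equiv}, the steps $\|x^{k+1}-x^k\|$ also tend to zero R-linearly. Hence $(x^k)$ converges R-linearly, and its limit is a zero of $F$.
\end{proof}

We now prove that the bound $\omega/(2-\omega)$ cannot be lowered. In our cycles, every component rises in one long step and then comes down in $N-1$ short ones. For a circulant matrix, the method reduces to a scalar recurrence, and the following proposition supplies coefficients for which that recurrence sustains such a motion.

\begin{proposition}[A family of circulant matrices]\label{prop:circ}
Let $N\ge2$ be an integer and let $\tau,\varepsilon>0$. For every sufficiently large $n\equiv1\pmod N$, there are real numbers $a_j$, $j\in\ZZ$, with $a_j=a_{-j}=a_{j+n}$ and $a_0=\tau$, such that:
\begin{itemize}
\item[i)] the symmetric matrix $T=(a_{i-j})\in\R^{n\times n}$ satisfies $\lambda_{\min}(T)\ge\tau-\varepsilon$;
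\item[ii)] for every $N$-periodic sequence $(z_m)_{m\in\ZZ}$, the quantity
\[
\sum_{j=1}^{n-1}a_jz_{m-j}+\frac{1+\tau}2(z_m+z_{m-1})
\]
does not depend on $m$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $n=qN+1$ with $q\ge2$. Let $J$ be the set of integers $r$ with $1\le r<N/2$, which is empty if $N=2$. For $r\in J$, put
\[
\xi_r:=\frac{2\pi r}N,\qquad\phi_r:=\frac{2\pi(qr+1)}n=\xi_r+\frac{2\pi(N-r)}{nN}.
\]
Then $0<\xi_r<\phi_r<\xi_r+\pi/N\le\pi$. Hence the numbers $\cos\phi_r$ are distinct, and none of them is the real part of an $N$-th root of unity. We have the partial fraction expansion
\begin{equation}\label{eq:pf}
\prod_{r\in J}\frac{y-\cos\xi_r}{y-\cos\phi_r}=1+\sum_{r\in J}\frac{\mu_r}{\cos\phi_r-y},\qquad
\mu_r:=(\cos\xi_r-\cos\phi_r)\prod_{l\in J\setminus\{r\}}\frac{\cos\phi_r-\cos\xi_l}{\cos\phi_r-\cos\phi_l}.
\end{equation}
As $q\to\infty$, the first factor in $\mu_r$ tends to $0$ through positive values, the product tends to $1$, and $1-\cos\phi_r\to1-\cos\xi_r>0$. So, for large $q$, the weights
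\[
w_r:=\frac{(1+\tau)\mu_r}{1-\cos\phi_r},\qquad r\in J,
\]
are positive and have sum at most $\varepsilon$. Define $a_j:=\tau$ if $n$ divides $j$, and $a_j:=\sum_{r\in J}w_r\cos(j\phi_r)$ otherwise. This sequence is even and $n$-periodic, and
\[
T=\Big(\tau-\sum_{r\in J}w_r\Big)\Id+\sum_{r\in J}w_r\big(\cos((i-j)\phi_r)\big)_{i,j}.
\]
Each matrix $(\cos((i-j)\phi_r))_{i,j}$ is the Gram matrix of the vectors $(\cos(j\phi_r),\sin(j\phi_r))$, $j=1,\dots,n$. This proves i).

The $N$-periodic sequences are spanned by the sequences $z_m=\zeta^{-m}$ with $\zeta^N=1$, and the case $\zeta=1$ of ii) is trivial. So it is enough to show that
\begin{equation}\label{eq:symbol}
\sum_{j=1}^{n-1}a_j\zeta^j=-\frac{1+\tau}2(1+\zeta)\qquad\text{whenever }\zeta^N=1\text{ and }\zeta\ne1.
\end{equation}
Fix such a $\zeta$ and $r\in J$. Let $c_j:=\cos(j\phi_r)$ and $S_r:=\sum_{j=1}^{n-1}c_j\zeta^j$. We have $2c_1c_j=c_{j-1}+c_{j+1}$, $c_0=c_n=1$, $c_{n-1}=c_1$ and $\zeta^{n-1}=1$. Therefore
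\[
2c_1S_r=\zeta(S_r+1-c_1)+\zeta^{-1}(S_r-c_1\zeta+\zeta)=2(\operatorname{Re}\zeta)S_r+(1+\zeta)(1-c_1).
\]
Solving for $S_r$ and summing, we obtain
\[
\sum_{j=1}^{n-1}a_j\zeta^j=\sum_{r\in J}w_rS_r=\frac{1+\tau}2(1+\zeta)\sum_{r\in J}\frac{\mu_r}{\cos\phi_r-\operatorname{Re}\zeta}.
\]
If $\zeta=-1$, both sides of \eqref{eq:symbol} vanish. Otherwise $\operatorname{Re}\zeta=\cos\xi_l$ for some $l\in J$, and \eqref{eq:pf} with $y=\cos\xi_l$ shows that the last sum equals $-1$. This proves \eqref{eq:symbol}.
\end{proof}

\begin{theorem}[Cycles below the threshold]\label{thm:sharp}
Let $\omega\in(0,2)$ and $0<\varepsilon<\tau<\omega/(2-\omega)$. There are a dimension $n$, a symmetric matrix $T\in\R^{n\times n}$ with all diagonal entries equal to $\tau$ and $\lambda_{\min}(T)\ge\tau-\varepsilon$, and vectors $b,x^0\in\R^n$, such that the sequence generated by \eqref{eq:SOR} is periodic and not constant. No iterate has a zero component.
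\end{theorem}

\begin{proof}
By hypothesis,
\[
\kappa:=\frac{1+\tau}2-\frac\tau\omega=\frac12-\tau\,\frac{2-\omega}{2\omega}\in\Big(0,\frac12\Big).
\]
Let $N$ be the smallest integer with $N\kappa>1/\omega$, and put $\eta:=N\kappa-1/\omega$. Then $0<\eta\le\kappa<\frac12$, and $N\ge2$ because $1/\omega>\frac12$. Let $(z_m)_{m\in\ZZ}$ be the $N$-periodic sequence with
\[
z_m:=N-1-m-\eta,\qquad m=0,\dots,N-1.
\]
These $N$ values are positive, except for $z_{N-1}=-\eta<0$. Let $\chi_m:=1$ if $N$ divides $m$, and $\chi_m:=0$ otherwise. Then
\begin{equation}\label{eq:saw}
z_m-z_{m-1}=N\chi_m-1,\qquad p(z_{m-1})=1-\chi_m,\qquad z_{m-1}^+=z_{m-1}+\eta\chi_m,
\end{equation}
and consequently
\begin{equation}\label{eq:saw2}
(\tau+p(z_{m-1}))(z_m-z_{m-1})=(\tau N+1)\chi_m-(1+\tau).
\end{equation}

Take $n$ and $T$ from Proposition \ref{prop:circ}, and define $x_i^k:=z_{kn+i}$. Fix $k$ and $i$, and let $m:=(k+1)n+i$. Then $x_i^{k+1}=z_m$, and $x_i^k=z_{m-n}=z_{m-1}$ since $n\equiv1\pmod N$. For $l<i$ we have $t_{il}x_l^{k+1}=a_jz_{m-j}$ with $j=i-l$. For $l>i$ we have $t_{il}x_l^k=a_jz_{m-j}$ with $j=n+i-l$. So equation \eqref{eq:SORi} takes the form
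\begin{equation}\label{eq:rec}
\frac1\omega(\tau+p(z_{m-1}))(z_m-z_{m-1})+z_{m-1}^++\tau z_{m-1}+\sum_{j=1}^{n-1}a_jz_{m-j}=b_i.
\end{equation}
By \eqref{eq:saw}, \eqref{eq:saw2} and Proposition \ref{prop:circ} ii), the left-hand side equals, up to an additive constant independent of $m$,
\[
\Big(\frac{\tau N+1}\omega+\eta\Big)\chi_m-\frac{1+\tau}2(z_m-z_{m-1})
=\Big(\eta+\frac1\omega-N\kappa\Big)\chi_m+\frac{1+\tau}2=\frac{1+\tau}2.
\]
Hence the left-hand side of \eqref{eq:rec} has the same value $\beta$ for all $m$. With $b:=\beta\one$, the sequence $(x^k)$ is therefore the one generated by \eqref{eq:SOR} from $x^0$. It is $N$-periodic, and it is not constant because $x_i^{k+1}-x_i^k\in\{-1,N-1\}$.
\end{proof}

Since no component vanishes, these cycles do not depend on the convention $p(0)=0$. The last two theorems combine as follows.

\begin{corollary}[The exact threshold]\label{cor:threshold}
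For $\omega\in(0,2)$ and $\tau>0$, the following statements are equivalent:
\begin{itemize}
\item[i)] $\omega\le2\tau/(1+\tau)$;
\item[ii)] in every dimension, \eqref{eq:SOR} converges globally for every $b$ and every symmetric and positive definite $T$ with $\min_it_{ii}\ge\tau$;
\item[iii)] in every dimension, \eqref{eq:SOR} converges globally for every $b$ and every symmetric $T$ with $\lambda_{\min}(T)\ge\tau$.
\end{itemize}
For the Gauss-Seidel-Newton method, they hold exactly when $\tau\ge1$.
\end{corollary}

\begin{proof}
Statement i) means that $\tau\ge\omega/(2-\omega)$, so it implies ii) by Theorem \ref{thm:SOR}. Statement ii) implies iii) because $t_{ii}\ge\lambda_{\min}(T)$. If i) fails, choose $\tau'$ with $\tau<\tau'<\omega/(2-\omega)$. Theorem \ref{thm:sharp}, applied with $\tau'$ and $\varepsilon=\tau'-\tau$, shows that iii) fails.
\end{proof}

\section{Application to a discretization of the Boussinesq PDE}\label{sec:bous}

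In the aquifer model of Brugnano and Casulli \cite{BC}, which is solved in \cite[Section 4.2]{ABH}, the matrix $T$ is the weighted Laplacian of a grid graph, provided that no water crosses the boundary of the grid. After the zero rows of the dry region are discarded, the system splits over the connected components of this graph. On each component, $\one^Tb$ is proportional to the volume of water left at the end of the time step. Brugnano and Casulli analyzed the semi-smooth Newton method in this setting.

These matrices are singular, so the comparison condition fails, and their diagonal entries may be smaller than $1$. However, an order argument based on convexity, in the spirit of \cite{More71}, reduces the problem to Proposition \ref{prop:seq}.

\begin{theorem}[Global convergence for graph Laplacians]\label{thm:lap}
Let $n\ge2$, and let $T$ be symmetric and irreducible, with nonpositive off-diagonal entries and $T\one=0$. If $\one^Tb>0$, then \eqref{eq:pwls} has a unique solution, and both \eqref{eq:JN} and \eqref{eq:GSN} converge to it R-linearly from every starting point.
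\end{theorem}

\begin{proof}
The hypotheses give $t_{ii}>0$ and $y^TTy=\sum_{i<j}|t_{ij}|(y_i-y_j)^2$. So $T$ is positive semidefinite, and its kernel is spanned by $\one$. The function $g_i(s):=t_{ii}s+s^+$ is continuous and strictly increasing. Since $p(x_i^k)s\le s^+$ for every real $s$, and $B,C\le0$, equation \eqref{eq:both} implies
\begin{equation}\label{eq:super}
g_i(x_i^{k+1})\ge\big(b+|B|x^{k+1}+|C|x^k\big)_i.
\end{equation}

We first bound the sequence from below. The range of $T$ is the orthogonal complement of $\one$, so there is $w$ with $Tw=b-\frac{\one^Tb}n\one\le b$. Subtracting a multiple of $\one$, we may assume that $w\le0$ and $w\le x^0$. Then $g_i(w_i)=t_{ii}w_i\le(b+|B|w+|C|w)_i$. As $B$ is strictly lower triangular, \eqref{eq:super} and induction on $k$ and $i$ give $x^k\ge w$ for all $k$.

Let $\ell_i:=\liminf_{k\to\infty}x_i^k\in(-\infty,+\infty]$, and suppose that $\ell\le0$. Taking lower limits in \eqref{eq:super}, we get $D\ell\ge b+(|L|+|U|)\ell$, that is, $T\ell\ge b$. This is impossible, because $\one^TT\ell=0<\one^Tb$. Hence there are $j$ and $k_0$ such that $x_j^k>0$ for all $k\ge k_0$.

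Put $\hat\Delta:=D+e_je_j^T$. The matrix $\hat\Delta-|L|-|U|=T+e_je_j^T$ is positive definite, so it is a nonsingular M-matrix by Theorem \ref{thm:M}. Proposition \ref{prop:seq}, applied to $(x^k)_{k\ge k_0}$, gives R-linear convergence to a solution.

Finally, two solutions $x$ and $y$ satisfy
\[
0=(x-y)^T(F(x)-F(y))\ge(x-y)^TT(x-y)+\|x^+-y^+\|^2.
\]
So $x-y$ is a multiple of $\one$, and $x^+=y^+$. Since $\one^Tx^+=\one^Tb>0$, the vectors $x$ and $y$ have a common positive component. Thus $x=y$.
\end{proof}

\section{Conclusions}

We studied the Jacobi-Newton and Gauss-Seidel-Newton methods for the system $x^++Tx=b$. For general matrices with diagonal entries outside $[-1,0]$, the comparison condition is the weakest sufficient condition that does not depend on the signs of the off-diagonal entries. For a positive diagonal, it is the same condition as for linear systems, and it gives the same worst-case rate. For symmetric matrices the linear theory does not carry over. Positive definiteness allows attracting cycles already in dimension three, and the range $0<\omega<2$ of linear SOR shrinks exactly to $0<\omega\le2\tau/(1+\tau)$, where $\tau$ is the lower bound on the diagonal. In particular, for a symmetric and positive definite $T$, the choice $\omega=\min_i2t_{ii}/(1+t_{ii})$ always gives convergence.

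Some questions remain open. The dimension in Theorem \ref{thm:sharp} grows as $\tau$ approaches the threshold, and we have not determined the best bound on the diagonal for a fixed $n\ge3$. We also do not know whether the cycles of that theorem can be chosen to be attracting, as the cycle of Example \ref{ex:cycle} is.

\end{document}
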